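\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Near-Maximal Safe-by-Design Control for\\ Fully Actuated Euler--Lagrange Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter for a mechanical system must enforce position, velocity and input constraints together, and it should exclude as few states as possible. Existing safe-by-design constructions of zeroing control barrier functions (ZCBFs) meet the first requirement by lowering the admissible speed, and their safe sets can be far smaller than the viability kernel. In this paper we construct non-conflicting ZCBFs whose safe set approaches the kernel at a proven rate. We consider fully actuated systems with $C^2$ dynamics and $C^2$ constraint functions. The workspace is compact, may be nonconvex, and satisfies a constraint qualification. The velocity and input sets are compact and convex. We assume a control authority condition which, for a frictionless robot, says that gravity can be balanced with torque to spare. For every $\eps\in(0,1/2]$ we give $O(1/\eps)$ closed-form ZCBFs of the plant state and of a controller state. They tolerate disturbances of order $\eps$ and, with a suitably initialized controller state, cover the kernel up to a velocity error $O(\eps)$ at every position. The resulting convex program is feasible, has a continuous solution, and ensures safety under sufficiently fast sampling. For Lipschitz dynamics, $O(1/\eps^2)$ functions suffice. Two examples show that neither coordinate-wise barriers nor static Lipschitz feedback can give such coverage in general.
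\end{abstract}

\section{Introduction}

Robots that share space with people must stay inside a workspace and below a speed limit while using bounded torques. The states from which this is possible form the viability kernel \cite{Aubin}. A certified controller operates on a subset of the kernel, and the remaining viable states represent motion that the machine could perform safely but is denied.

Control barrier functions turn constraints on the state into linear inequalities on the input \cite{Ames}. The difficulty is to ensure that several such inequalities and the input bounds can be met at once. Shaw Cortez and Dimarogonas \cite[Theorem 1]{SCD} achieved this for Euler--Lagrange systems with box constraints, with margins for perturbations and sampling. Alyaseen, Atanasov and Cort\'es \cite{AAC} extended the approach to unions of polytopes, and Amani et al.\ \cite{Bubble} to unions of balls. Cohen, Lavretsky and Ames \cite{CLA} treat output boxes for more general systems, without input bounds. In \cite{SCD,AAC,Bubble} the input bound is met by making a gain, and hence the speed, small enough. These results provide some safe set, but do not bound its distance from the kernel.

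Other methods aim at large safe sets. Hamilton--Jacobi methods \cite{Choi} characterize the kernel, and are usually implemented on grids whose size is exponential in the dimension. Predictive safety filters \cite{WZ} solve a generally nonconvex program at every sample. Backup barrier functions \cite{Chen,Alan,vanWijk} and predicted-flow barrier functions \cite{Safari} impose conditions along the flow of a backup policy or of a parametrized plan. The closest architecture to ours is that of Vahs et al.\ \cite{Vahs}, who append a discretized plan to the state and choose its rate of change by a quadratic program (QP). They characterize feasibility by a pointwise dual condition, but do not give a design that guarantees it. For discrete-time linear systems, Anevlavis et al.\ \cite{Anevlavis} construct lifted invariant sets in closed form and compare their projections with the maximal one. For nonlinear Euler--Lagrange systems, we know of no finite family of barrier functions with both guaranteed feasibility and a rate of convergence to the kernel.

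In this paper we give such a family. For fully actuated $C^2$ systems satisfying Assumptions \ref{as:cq} and \ref{as:auth} below, $O(1/\eps)$ explicit ZCBFs are non-conflicting with a positive margin, and they cover the kernel of the \emph{nonlinear} system up to a velocity error $O(\eps)$. Compared with \cite{SCD}, we also allow nonconvex workspaces with any finite number of constraints, and we prove the continuity of the controller instead of assuming regularity. The Lipschitz dynamics of \cite{SCD} are covered with $O(1/\eps^2)$ functions. There are two costs. The controller has an internal state, which must be initialized; Section \ref{sec:obst} shows that static barriers with a positive margin cannot replace it. Also, in the presence of friction our authority assumption is stronger than that of \cite{SCD}, unless the speed limit is small (Remark \ref{rem:auth}).

Several ingredients are known. Time scaling of manipulator trajectories is due to Hollerbach \cite{Hollerbach}, and La Rocca et al.\ \cite{VBOC} used it to show that the kernel is star-shaped in the velocity. Inward perturbation of trajectories is classical in state-constrained control \cite{Soner}. Shifting a plan against margins that grow along the horizon is standard in robust predictive control \cite{Chisci}. The new step is a continuous-time shift of a finite plan, with a correction that cancels the leading error caused by a configuration-dependent inertia. A graded time grid then gives the rate without logarithmic losses or factors exponential in the horizon.

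\emph{Notation}: $|\cdot|$ is the Euclidean norm or the induced operator norm. $DG(p)[w]$ is the derivative of $G$ at $p$ in the direction $w$. For a sequence, $\Delta a_k=a_{k+1}-a_k$. The closed $\delta$-neighbourhood of a set $\cZ$ is $\cZ^\delta$.

\section{Background}

\subsection{Control Barrier Functions}

Let $\cB$ be a finite family of $C^1$ functions of the state $x$ of a control system, and let $\cZ=\{x: b(x)\ge0\ \forall b\in\cB\}$.

\begin{definition}[cf.\ \cite{Ames,SCD}]
The functions in $\cB$ are \emph{non-conflicting ZCBFs with margin} $\bar\eta>0$ if there are $\nu,\delta>0$ such that, at every $x\in\cZ^\delta$, one admissible input gives $\dot b+\nu b\ge\bar\eta$ for all $b\in\cB$ and all admissible disturbances.
\end{definition}

If $\dot b+\nu b\ge0$ almost everywhere along an absolutely continuous solution, then $e^{\nu t}b$ is nondecreasing. Hence a solution that starts in $\cZ$, and obeys these inequalities while in $\cZ^\delta$, never leaves $\cZ$. We call this the \emph{comparison argument}.

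\subsection{System Dynamics}

For $q,v\in\R^n$ and $u\in\R^m$, consider
\begin{equation}\label{eq:sys}
\dot q=v,\qquad \dot v=F(q,v,u)+d,\qquad F(q,v,u):=G(q)\big(f(q,v)+u\big),
\end{equation}
where $d$ is an unknown measurable disturbance with $|d|\le\bar d$. For $d=0$ this is the model of \cite{SCD}, where $f=f_1+f_2+f_3$ collects the Coriolis, friction and gravity terms.

\begin{property}\label{pr:rank}
$G(q)\in\R^{n\times m}$ has rank $n$ for every $q\in\R^n$.
\end{property}
\begin{property}\label{pr:smooth}
$G$ and $f$ are of class $C^2$.
\end{property}

Property \ref{pr:smooth} is relaxed in Corollary \ref{cor:lip}. Put $G^+=G^T(GG^T)^{-1}$. Since vector bundles over $\R^n$ are trivial, there is a $C^2$ matrix $E(q)\in\R^{m\times(m-n)}$ whose columns form an orthonormal basis of $\ker G(q)$. Thus
\begin{equation}\label{eq:split}
GE=0,\qquad E^TG^+=0,\qquad G^+G+EE^T=I.
\end{equation}
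In the usual case $m=n$, the matrix $G^+$ is the inertia matrix and all terms containing $E$ are absent.

\subsection{Problem Formulation}

The constraints are the nonempty compact sets
\[
\cQ=\{q: h(q)\ge0\},\qquad \cV=\{v: g(v)\ge0\},\qquad \cU=\{u:\ell(u)\ge0\}.
\]
Here $h=\min_i h_i$, $g=\min_i g_i$ and $\ell=\min_i\ell_i$ are minima of finitely many $C^2$ functions, $n_c$ in total. The $g_i$ and $\ell_i$ are concave, while the $h_i$ need not be.

\begin{definition}
A solution of \eqref{eq:sys} is \emph{safe} if it exists for all $t\ge0$, stays in $\cQ\times\cV$, and has a measurable input with values in $\cU$. The \emph{viability kernel} $\cK$ is the set of initial states of safe solutions with $d=0$.
\end{definition}

\begin{problem}
Given $\eps>0$, construct non-conflicting ZCBFs and a control law that ensure safety from a set of initial states that covers $\cK$ up to an error $O(\eps)$.
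\end{problem}

\section{Proposed Solution}

We first define the barrier functions and state the main theorem. We then bound the safe set from below and exhibit an input that satisfies all barrier conditions. Implementation is treated last.

\subsection{ZCBF Construction}

The design parameters are $\gamma\in(0,1]$, $\eps\in(0,1/2]$ and an integer $N\ge2$. Define
\begin{equation}\label{eq:steps}
R=\frac{\gamma N\eps}{1-\eps},\qquad \tau_k=\frac1{R+\gamma(N-k)},\qquad \theta_k=R\tau_k,\qquad 0\le k\le N.
\end{equation}
The steps $\tau_k$ increase with $k$, and $\theta_k$ increases from $\theta_0=\eps$ to $\theta_N=1$.

The controller state is $z=(w_1,\dots,w_{N-1},y_0,\dots,y_{N-1})\in\R^{mN-n}$, with $w_k\in\R^n$ and $y_k\in\R^{m-n}$. It obeys $\dot z=\omega$, where $\omega$ is an unconstrained virtual input. The extended state $x=(q,v,z)$ encodes a braking plan. Set $p_0=q$, $w_0=v$, $w_N=0$ and, for $0\le k<N$,
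\begin{equation}\label{eq:plan}
p_{k+1}=p_k+\tau_kw_k,\qquad a_k=\frac{\Delta w_k}{\tau_k},\qquad u_k=G^+(p_k)a_k-f(p_k,w_k)+E(p_k)y_k.
\end{equation}
We also set $a_N=0$ and $u_N=-f(p_N,0)$. Then, identically in $x$,
\begin{equation}\label{eq:ident}
a_k=F(p_k,w_k,u_k),\qquad 0\le k\le N.
\end{equation}

The family $\cB$ of candidate ZCBFs consists of
\begin{equation}\label{eq:barriers}
\begin{aligned}
b^q_{k,i}&=h_i(p_k)-\tfrac\gamma4(\theta_k-\eps), &&0\le k\le N,\\
b^v_{k,i}&=g_i(w_k)-\tfrac\gamma4\theta_k, &&0\le k<N,\\
b^u_{k,i}&=\ell_i(u_k)-\kappa_k, &&0\le k<N,
\end{aligned}
\end{equation}
where $\kappa_0=\gamma\eps/8$ and $\kappa_k=\gamma\theta_k/4$ for $k\ge1$. There are at most $n_c(N+1)$ of them, and all are $C^2$. For a face of a box, $b^q_{1,i}$ is the barrier of \cite{SCD} with a linear class-$\mathcal K$ function, up to scaling and a margin. Let
\[
\cZ=\{x: b(x)\ge0\ \forall b\in\cB\},\qquad \cH=\{(q,v):(q,v,z)\in\cZ\text{ for some }z\}.
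\]
We call $\cH$ the \emph{safe set}.

The minimum of $\dot b+\nu b$ over $|d|\le\bar d$ is
\[
\Psi_b(x,u,\omega)=\nabla_qb\cdot v+\nabla_vb\cdot F(q,v,u)+\nabla_zb\cdot\omega-\bar d\,|\nabla_vb|+\nu b,
\]
which is affine in $(u,\omega)$. For a nominal input $u_{\rm nom}$ and any weight $\mu>0$, the proposed control law is
\begin{equation}\label{eq:qp}
\begin{aligned}
(u^*,\omega^*)=\operatorname*{argmin}_{u\in\cU,\ \omega}\quad&|u-u_{\rm nom}|^2+\mu|\omega|^2\\
\text{s.t.}\quad&\Psi_b(x,u,\omega)\ge\bar\eta\quad\forall b\in\cB .
\end{aligned}
\end{equation}
This program is convex, and it is a QP when $\cU$ is a polytope.

We need two assumptions. The first is the Mangasarian--Fromovitz condition, which holds for boxes and does not require independent gradients.

\begin{assumption}\label{as:cq}
For each $q\in\cQ$ there is $\xi_q\in\R^n$ with $\nabla h_i(q)\cdot\xi_q>0$ for all $i$ such that $h_i(q)=0$.
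\end{assumption}

It yields a smooth vector field $\xi$ and a number $\rho\in(0,1]$ such that, for $q\in\cQ$,
\begin{equation}\label{eq:inward}
\nabla h_i(q)\cdot\xi(q)\ge2\ \text{ if }h_i(q)\le\rho,\qquad h(q+\phi\,\xi(q))\ge\phi\ \text{ for }\phi\in[0,\rho].
\end{equation}
Indeed, scale each $\xi_q$ so that the products in Assumption \ref{as:cq} exceed $3$. Near $q$ these inequalities persist and no other constraint becomes active. A partition of unity therefore gives a field with $\nabla h_i\cdot\xi\ge3$ at all zeros of $h_i$ in $\cQ$. Compactness gives the first claim with some threshold $\rho_0$. For small $\rho\le\rho_0$, the second follows from Taylor's formula where $h_i(q)\le\rho_0$, and from uniform continuity elsewhere.

\begin{assumption}\label{as:auth}
There is $\sigma\in(0,1]$ such that $g(0)\ge\sigma$ and $\ell(u^\lambda(q,v))\ge\sigma$ for all $(q,v)\in\cQ\times\cV$ and $\lambda\in[0,1)$, where
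\[
u^\lambda(q,v):=\frac{\lambda^2f(q,v)-f(q,\lambda v)}{1-\lambda^2}.
\]
\end{assumption}

\begin{remark}\label{rem:auth}
Let $g(0)>0$. For $\lambda=0$ the assumption is the static condition $\ell(-f(q,0))>0$ on $\cQ$, which Assumption 1 of \cite{SCD} implies. For a rigid robot, $f=f_1(q,v)-Dv+f_3(q)$ with $f_1$ a quadratic form in $v$ in each component and $D$ a friction matrix, so that
\[
u^\lambda=-f_3(q)+\tfrac{\lambda}{1+\lambda}Dv.
\]
Without friction the static condition is thus sufficient, whatever the speed limit and the Coriolis forces. With friction it suffices that $\ell(-f_3(q)+Dv/2)>0$ on $\cQ\times\cV$. The manipulator in Scenario 1 of \cite{SCD} satisfies this, since the entries of $Dv/2$ are below $10^{-3}$, $f_3=0$, and the torque limits are at least $10$. For a general locally Lipschitz $f$, we have $u^\lambda=-f(q,0)+O(|v|)$ uniformly in $\lambda$, so the static condition suffices when $\cV$ is small enough.
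\end{remark}

All bounds below are taken on the unit neighbourhoods of $\operatorname{conv}\cQ$, $\cV$ and $\cU$. Let $L\ge1$ bound $|v|$, $|u|$ and $|\xi|$; the maps $G,G^+,E,f$ and their first derivatives; the gradients of $g_i$ and $\ell_i$; and the first two derivatives of $h_i$ and $\xi$. Let $\Lambda\ge1$ bound the second derivatives of $G$ and $f$.

\begin{theorem}\label{th:main}
Suppose Properties \ref{pr:rank}, \ref{pr:smooth} and Assumptions \ref{as:cq}, \ref{as:auth} hold. There is $\gamma^*\in(0,1]$, depending only on $L,\sigma,\rho$, and for each $\gamma\in(0,\gamma^*]$ there are $C^*\ge1$ and $c^*\in(0,1]$, depending only on $L,\sigma,\rho,\gamma$, with the following property. Let $\eps\in(0,1/2]$ and
\begin{equation}\label{eq:param}
N\ge C^*\Lambda/\eps,\qquad 0\le\bar d\le c^*\eps,\qquad \nu\ge1/\tau_0,\qquad 0<\bar\eta\le\tau_0/2.
\end{equation}
\begin{enumerate}
\item[(i)] The set $\cZ$ is nonempty and compact, and \eqref{eq:barriers} are non-conflicting ZCBFs with margin $\bar\eta$. For some $\delta>0$, the solution of \eqref{eq:qp} exists, is unique, and is continuous in $(x,u_{\rm nom})\in\cZ^\delta\times\R^m$.
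\item[(ii)] With $\Phi_\eps(q,v):=\big(q,\,(1-\eps)(v+4\gamma^2\eps\,\xi(q))\big)$,
\begin{equation}\label{eq:sandwich}
\Phi_\eps(\cK)\subseteq\cH\subseteq\cK\subseteq\cQ\times\cV.
\end{equation}
\item[(iii)] For every $(q,v)\in\cK$ there is $v'$ with $|v'-v|\le6L\eps$ and $(q,v')\in\cH$. In particular, every $q\in\cQ$ occurs in $\cH$. Moreover, $\cH$ contains every $(q,v)$ such that $(q,v')\in\cK$ whenever $|v'-v|\le6L\eps$.
\end{enumerate}
\end{theorem}

The required $N$ depends on the dimensions and on the number of constraints only through $L,\Lambda,\sigma,\rho$. The field $\xi$ enters the analysis but not the functions \eqref{eq:barriers}. The proof is constructive and occupies the next subsection.

\subsection{Analysis}

The hypotheses of Theorem \ref{th:main} are in force, and $\gamma\le\min\{\sigma,\rho\}$. The letter $C$ and the constants in $O(\cdot)$ depend only on $L,\sigma,\rho,\gamma$. By ``$R$ large'' we mean $R\ge C\Lambda$ for a suitable $C\ge1$. Whenever we use the bound $L$ at a perturbed point, the perturbation is at most $1$ for the stated choice of $\gamma$ or $R$.

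\subsubsection{Braking Trajectories}

A safe solution may saturate the actuators and touch the constraints forever. We first turn it into a solution that stops, with slack that grows exponentially until it does.

\begin{lemma}\label{lem:brake}
There is $\gamma^*\in(0,\min\{\sigma,\rho\}]$, depending only on $L,\sigma,\rho$, such that the following holds for $\gamma\le\gamma^*$. Let $(q,v)\in\cK$ and $\theta(t)=\min\{1,\eps e^{2\gamma t}\}$. Then \eqref{eq:sys} with $d=0$ has a solution $(p(t),w(t))$ from $\Phi_\eps(q,v)$, with input $\bar u(t)$, such that $w(t)=0$ whenever $\theta(t)=1$, and
\[
h(p)\ge\tfrac\gamma2(\theta-\eps),\qquad g(w)\ge\tfrac\gamma2\theta,\qquad \ell(\bar u)\ge\tfrac\gamma2\theta .
\]
The first two inequalities hold for all $t\ge0$ and the last for almost all $t$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\gamma$. Let $(q^\circ,v^\circ,u^\circ)$ be a safe undisturbed solution from $(q,v)$. Put $\lambda=1-\theta$ and $s(t)=\int_0^t\lambda$. Evaluating $q^\circ,v^\circ,u^\circ$ at $s(t)$, define
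\[
\hat q=q^\circ,\qquad \hat v=\lambda v^\circ,\qquad \hat u=\lambda^2u^\circ+(1-\lambda^2)u^\lambda(q^\circ,v^\circ).
\]
The definition of $u^\lambda$ gives $F(\hat q,\hat v,\hat u)=\lambda^2F(q^\circ,v^\circ,u^\circ)$. Hence, almost everywhere,
\[
\dot{\hat q}=\hat v,\qquad \dot{\hat v}=F(\hat q,\hat v,\hat u)+\dot\lambda v^\circ,\qquad |\dot\lambda|\le2\gamma\theta .
\]
Concavity and Assumption \ref{as:auth} give $g(\hat v)\ge\sigma\theta$ and $\ell(\hat u)\ge(1-\lambda^2)\sigma\ge\sigma\theta$. In particular, $|\hat v|+|\dot{\hat v}|\le C$.

Next we move the path inward. Let
\[
\phi=\gamma\big((1-\eps)^2-\lambda^2\big)=\gamma(\theta-\eps)(2-\eps-\theta),\qquad p=\hat q+\phi\,\xi(\hat q),\qquad w=\dot p.
\]
We have $\gamma(\theta-\eps)/2\le\phi\le\gamma\le\rho$, so \eqref{eq:inward} gives the bound on $h(p)$. The derivative $\dot\phi=4\gamma^2\theta\lambda$ is Lipschitz, including at the time when $\theta$ reaches $1$. It follows that $(p(0),w(0))=\Phi_\eps(q,v)$ and that $w=0$ when $\lambda=0$. Also $\phi+|\dot\phi|+|\ddot\phi|\le C\gamma\theta$, whence
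\[
|p-\hat q|+|w-\hat v|+|\dot w-\dot{\hat v}|\le C\gamma\theta .
\]
Set $\bar u=\hat u+G^+(p)\big(\dot w-F(p,w,\hat u)\big)$. Then $\dot w=F(p,w,\bar u)$ and $|\bar u-\hat u|\le C\gamma\theta$. Thus $g(w)$ and $\ell(\bar u)$ are at least $(\sigma-C\gamma)\theta$. For small $\gamma^*$ this is at least $\sigma\theta/2\ge\gamma\theta/2$.
\end{proof}

From now on $\gamma\in(0,\gamma^*]$ is fixed.

\subsubsection{Size of the Safe Set}

The grid \eqref{eq:steps} is chosen so that discretization errors grow no faster than this slack. Let $t_k=\sum_{j<k}\tau_j$.

\begin{lemma}\label{lem:grid}
If $R\ge1$, then $\gamma\tau_k^2\le\Delta\tau_k\le2\gamma\tau_k^2$ for $k<N$. Moreover, for $k\le N$,
\[
\sum_{j<k}\tau_j^2\le\frac{\tau_k-\tau_0}{\gamma},\qquad \theta_k\le\theta(t_k),\qquad S:=\sum_{j<N}\tau_j^2(1-\theta_j)\ge\frac{\tau_N}{16}.
\]
\end{lemma}

\begin{proof}
From \eqref{eq:steps}, $\Delta\tau_k=\gamma\tau_k\tau_{k+1}\le\tau_k$, so $\tau_k\le\tau_{k+1}\le2\tau_k$. This gives the first claim, and summation gives the second. Next, $\theta_{k+1}/\theta_k=1+\gamma\tau_{k+1}\le e^{2\gamma\tau_k}$ and $\theta_k\le1$, which gives the third. Finally, $\tau_j^2\ge\tau_N\Delta\theta_j/(2\gamma)$, and a left Riemann sum of a decreasing function is at least its integral. Hence $S\ge\frac{\tau_N}{2\gamma}\int_\eps^1(1-\theta)\,d\theta\ge\tau_N/16$.
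\end{proof}

\begin{lemma}\label{lem:size}
For $R$ large, $\Phi_\eps(\cK)\subseteq\cH$.
\end{lemma}

\begin{proof}
Take the solution from Lemma \ref{lem:brake} and set $p_0=p(0)$ and $w_k=w(t_k)$. This is consistent with $w_N=0$, because $\theta(t_N)=1$ by Lemma \ref{lem:grid}. That lemma also gives $g(w_k)\ge\gamma\theta_k/2$. Since $|\dot w|\le C$, the points $p_k$ from \eqref{eq:plan} satisfy
\[
|p_k-p(t_k)|\le C\sum_{j<k}\tau_j^2\le C(\theta_k-\eps)/R .
\]
Hence $h(p_k)\ge(\gamma/2-C/R)(\theta_k-\eps)\ge\gamma(\theta_k-\eps)/4$.

For $k<N$, let $\bar u_k$ be the mean of $\bar u$ over $[t_k,t_{k+1}]$. Jensen's inequality gives $\ell(\bar u_k)\ge\gamma\theta_k/2$. On this interval $(p,w)=(p_k,w_k)+O(\tau_k)$. Since $a_k$ is the mean of $F(p,w,\bar u)$ and $F$ is affine in the input,
\begin{equation}\label{eq:mean}
a_k=F(p_k,w_k,\bar u_k)+O(\tau_k).
\end{equation}
Choose $y_k=E(p_k)^T(\bar u_k+f(p_k,w_k))$. By \eqref{eq:split} and \eqref{eq:plan},
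\[
u_k=\bar u_k+G^+(p_k)\big(a_k-F(p_k,w_k,\bar u_k)\big)=\bar u_k+O(\theta_k/R).
\]
Thus $\ell(u_k)\ge3\gamma\theta_k/8\ge\kappa_k$ for $R$ large, and all functions \eqref{eq:barriers} are nonnegative.
\end{proof}

\subsubsection{Satisfaction of Input Constraints}

We now construct a candidate solution of the constraints in \eqref{eq:qp}. Fix $x\in\cZ$. Since $p_N\in\cQ$ and $\gamma\le\sigma$, Assumption \ref{as:auth} gives
\begin{equation}\label{eq:terminal}
g(w_N)\ge\gamma/4,\qquad \ell(u_N)\ge\gamma/4 .
\end{equation}
So the expressions $b^v_{N,i}$ and $b^u_{N,i}$, which are not members of $\cB$, are nonnegative too. In particular $(p_k,w_k,u_k)\in\cQ\times\cV\times\cU$ for all $k\le N$, and $|a_k|\le C$ by \eqref{eq:ident}.

The idea is to move each node of the plan towards the next one. The obvious choice $\dot w_k=a_k$ has two defects. When $G$ depends on $q$, it produces an error of order $|\Delta u_k|$ in $\dot u_k$, which is not small for plans whose inputs switch. It also leaves $p_N$ at rest, so the last barriers gain no margin. We correct both defects. With $B_k=DG(p_k)[w_k]$, let
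\begin{equation}\label{eq:corr}
\zeta=\frac1S\Big(\tau_N\xi(p_N)+\sum_{j<N}\tau_j^2B_ju_j\Big),\qquad r_k=\tau_k\big((1-\theta_k)\zeta-B_ku_k\big),\quad 0\le k\le N.
\end{equation}
The candidate input is $\tilde u=u_0+G^+(q)r_0$.

\begin{lemma}\label{lem:input}
For $R$ large, $\tilde u\in\cU$, and
\[
r_k=O(\tau_k),\qquad r_N=0,\qquad \sum_{k<N}\tau_kr_k=\tau_N\xi(p_N),\qquad \frac{\Delta r_k}{\tau_k}=-B_k\Delta u_k+O(\Lambda\tau_k).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:grid} gives $|\zeta|\le C$, hence $r_k=O(\tau_k)$. Therefore $\ell(\tilde u)\ge\kappa_0-C\tau_0=(\gamma/8-C/R)\eps\ge0$. We have $r_N=0$ because $\theta_N=1$ and $w_N=0$. The sum follows from the definition of $\zeta$. Finally,
\[
\Delta r_k=\Delta\big(\tau_k(1-R\tau_k)\big)\,\zeta-\Delta(\tau_kB_k)\,u_{k+1}-\tau_kB_k\Delta u_k .
\]
The map $\tau\mapsto\tau(1-R\tau)$ is $1$-Lipschitz on $[0,1/R]$. Also $\Delta\tau_k=O(\tau_k^2)$, and $\Delta B_k=O(\Lambda\tau_k)$ since $\Delta p_k$ and $\Delta w_k$ are $O(\tau_k)$. The first two terms are thus $O(\Lambda\tau_k^2)$.
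\end{proof}

\subsubsection{Non-Conflicting ZCBFs}

The next lemma shows that the corrected motion shifts positions, velocities and inputs simultaneously. Let $\mathbf 1_{k=0}$ equal $1$ for $k=0$ and $0$ otherwise.

\begin{lemma}\label{lem:shift}
Let $R$ be large and $x\in\cZ$. There is $\tilde\omega$, independent of $d$, such that for $(u,\omega)=(\tilde u,\tilde\omega)$ and $|d|\le1$ the time derivatives at $x$ satisfy $\dot p_N=\tau_N\xi(p_N)+\tau_0d$ and, for $k<N$,
\begin{align*}
\dot p_k&=\Delta p_k/\tau_k+O(\tau_k),\\
\dot w_k&=\Delta w_k/\tau_k+O(\tau_k)+\mathbf 1_{k=0}\,d,\\
\dot u_k&=\Delta u_k/\tau_k+O(\Lambda\tau_k)+\mathbf 1_{k=0}\,O(|d|/\tau_0).
\end{align*}
\end{lemma}

\begin{proof}
First let $d=0$. Choose $\dot w_k=a_k+r_k$ for $1\le k<N$. The same formula holds for $k=0$ by the definition of $\tilde u$, and for $k=N$ because both sides vanish. Differentiating $p_k=q+\sum_{j<k}\tau_jw_j$ gives
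\[
\dot p_k=w_k+\sum_{j<k}\tau_jr_j .
\]
The claims on $\dot p_k$ and $\dot w_k$ now follow from Lemmas \ref{lem:grid} and \ref{lem:input}.

Let $k<N$, and let $J_k$ be the derivative of $F(\cdot,\cdot,u_k)$ at $(p_k,w_k)$ in the direction $(w_k,a_k)$. The same derivative of $F(\cdot,\cdot,u_{k+1})$ equals $J_k+B_k\Delta u_k$. Since $(\Delta p_k,\Delta w_k)=\tau_k(w_k,a_k)$, Taylor's formula applied to \eqref{eq:ident} gives
\[
\Delta a_k/\tau_k=G(p_k)\Delta u_k/\tau_k+J_k+B_k\Delta u_k+O(\Lambda\tau_k).
\]
By \eqref{eq:plan}, $\dot a_k=(\Delta a_k+\Delta r_k)/\tau_k$. The term $B_k\Delta u_k$ cancels by Lemma \ref{lem:input}, and so
\[
\dot a_k=G(p_k)\Delta u_k/\tau_k+J_k+O(\Lambda\tau_k).
\]
On the other hand, differentiating \eqref{eq:ident} in time gives $\dot a_k=G(p_k)\dot u_k+J_k+O(\tau_k)$. Hence
\[
G(p_k)\big(\dot u_k-\Delta u_k/\tau_k\big)=O(\Lambda\tau_k),
\]
whatever the values of the $\dot y_j$. By \eqref{eq:plan}, $\dot u_k$ is $E(p_k)\dot y_k$ plus terms that are already fixed. We may therefore choose $\dot y_k$ so that $E(p_k)^T(\dot u_k-\Delta u_k/\tau_k)=0$. This completes the definition of $\tilde\omega$, and \eqref{eq:split} gives the claim on $\dot u_k$.

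A disturbance adds $d$ to $\dot w_0$ and $\tau_0d$ to $\dot p_k$ for $k\ge1$. For $k\ge1$, the function $u_k$ depends on $w_0$ only through $p_k$. Its derivative in $p_k$ is $O(1)$, since $a_k$ and $y_k=E(p_k)^T(u_k+f(p_k,w_k))$ are bounded. So $\dot u_k$ changes by $O(\tau_0|d|)=O(\tau_k)$. The function $u_0$ depends on $w_0$ through $a_0$ and $f$, and $\dot u_0$ changes by $O(|d|/\tau_0)$.
\end{proof}

\begin{lemma}\label{lem:conflict}
There is $c^*\in(0,1]$, depending only on $L,\sigma,\rho,\gamma$, such that for $R$ large, $\bar d\le c^*\eps$ and $\nu\ge1/\tau_0$, we have $\Psi_b(x,\tilde u,\tilde\omega)\ge\tau_0$ for all $x\in\cZ$ and $b\in\cB$.
\end{lemma}

\begin{proof}
Let $|d|\le\bar d$, and first let $k<N$. Taylor's formula for $h_i$ and concavity of $g_i$ and $\ell_i$ give
\begin{gather*}
\nabla h_i(p_k)\cdot\Delta p_k\ge\Delta h_i(p_k)-C\tau_k^2,\\
\nabla g_i(w_k)\cdot\Delta w_k\ge\Delta g_i(w_k),\qquad \nabla\ell_i(u_k)\cdot\Delta u_k\ge\Delta\ell_i(u_k).
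\end{gather*}
From index $k$ to $k+1$, each margin subtracted in \eqref{eq:barriers} grows by at least $\gamma\Delta\theta_k/4\ge\gamma^2\theta_k\tau_k/4$. At $k=0$ the input margin grows by a further $\gamma\eps/8$.

The two terms with $\mathbf 1_{k=0}$ in Lemma \ref{lem:shift} lower $\dot b^v_{0,i}$ by at most $L\bar d$ and $\dot b^u_{0,i}$ by at most $C\bar d/\tau_0$. Choose $c^*$ so that $L\bar d\le\gamma^2\eps/8$ and $C\bar d\le\gamma\eps/8$. The second loss is then offset by the further growth of the input margin. Writing $b_k$ for any of $b^q_{k,i},b^v_{k,i},b^u_{k,i}$, we obtain
\[
\dot b_k\ge\frac{b_{k+1}-b_k}{\tau_k}+\frac{\gamma^2\theta_k}{8}-C\Lambda\tau_k .
\]
Here $b_k,b_{k+1}\ge0$, using \eqref{eq:terminal} when $k=N-1$. Since $\nu\ge1/\tau_k$ and $\theta_k=R\tau_k$, for $R$ large we get
\[
\dot b_k+\nu b_k\ge(\gamma^2R/8-C\Lambda)\tau_k\ge\tau_0 .
\]

It remains to treat $b=b^q_{N,i}$, for which $\dot b=\nabla h_i(p_N)\cdot(\tau_N\xi(p_N)+\tau_0d)$. If $h_i(p_N)\le\rho$, then \eqref{eq:inward} and $L\bar d\le1$ give $\dot b\ge2\tau_N-\tau_0\ge\tau_0$, while $b\ge0$. Otherwise $b\ge\rho-\gamma/4\ge\rho/2$. As $\nu\ge R$, we then have $\dot b+\nu b\ge R\rho/2-C/R\ge1\ge\tau_0$ for $R$ large.
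\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{th:main}]
There are four steps: the choice of constants, feasibility, continuity, and the comparison with $\cK$.

1) Take $\gamma^*$ from Lemma \ref{lem:brake} and $c^*$ from Lemma \ref{lem:conflict}. By \eqref{eq:steps} and \eqref{eq:param}, $R\ge\gamma C^*\Lambda$. Choose $C^*$ so that Lemmas \ref{lem:grid}--\ref{lem:conflict} apply. The set $\cZ$ is closed. It is bounded because $q$, $w_k$ and $y_k=E(p_k)^T(u_k+f(p_k,w_k))$ are bounded on it. Since $-f(q,0)\in\cU$ on $\cQ$, we have $\cQ\times\{0\}\subseteq\cK$, so $\cZ$ is nonempty by Lemma \ref{lem:size}.

2) Call $(u,\omega)$ \emph{strictly feasible} at $x$ if $u\in\cU$ and all $\Psi_b(x,u,\omega)>\bar\eta$. The set of states that admit such a pair is open. It contains $\cZ$ by Lemmas \ref{lem:input} and \ref{lem:conflict}, and hence contains some $\cZ^\delta$. On $\cZ^\delta$, the program \eqref{eq:qp} minimizes a strongly convex function over a nonempty closed convex set, so it has a unique solution.

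3) Let $(x^j,u_{\rm nom}^j)\to(x,u_{\rm nom})$ in $\cZ^\delta\times\R^m$. Each strictly feasible pair at $x$ is feasible at $x^j$ for large $j$. The minimizers are therefore bounded, and each of their limit points is feasible at $x$ and costs no more than any strictly feasible pair. By convexity, strictly feasible pairs are dense in the feasible set at $x$. Every limit point is thus the minimizer at $x$. This proves (i).

4) Put $d=0$ and $u_{\rm nom}=0$. The closed loop under \eqref{eq:qp} is continuous on $\cZ^\delta$, so Peano's theorem gives a solution from each point of $\cZ$. By the comparison argument it stays in the compact set $\cZ$, and hence extends to all $t\ge0$. The barriers with $k=0$ give $\cH\subseteq\cQ\times\cV$, so this solution is safe and $\cH\subseteq\cK$. Together with Lemma \ref{lem:size}, this proves (ii). On $\cQ\times\cV$, both $\Phi_\eps$ and its inverse $(q,v)\mapsto(q,\,v/(1-\eps)-4\gamma^2\eps\,\xi(q))$ keep $q$ fixed and change $v$ by at most $6L\eps$. This gives (iii).
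\end{proof}

\begin{remark}[Robustness]
The velocity loss and the tolerated disturbance are of the same order, and this relation cannot be improved. Take $\ddot q=u+d$ with $\cQ=\cU=[-1,1]$ and $\cV=[-2,2]$. Then $(0,\sqrt2)\in\cK$. Against $d\equiv\bar d<1$, any safe solution from $q=0$ needs $v\le\sqrt{2(1-\bar d)}\le\sqrt2-\bar d/\sqrt2$. We do not claim that the number of barriers is minimal, and the constants have not been optimized.
\end{remark}

\begin{remark}[Initialization]
The design consists of choosing $\gamma\le\gamma^*$ and the parameters \eqref{eq:param}, forming \eqref{eq:barriers}, and selecting $z(0)$ with $x(0)\in\cZ$. The kernel is never computed. If the system starts at rest with $h(q)\ge\gamma/4$, then $z(0)=0$ works. If a safe solution from $(q,v)$ is known, Lemmas \ref{lem:brake} and \ref{lem:size} give $z(0)$ for the state $\Phi_\eps(q,v)$. In general, finding $z(0)$ is a nonconvex feasibility problem, solved once, for which we give no complexity bound. As in \cite{AAC}, and unlike in \cite{SCD}, a state of $\cH$ on the boundary of $\cQ$ must have a small inward velocity.
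\end{remark}

\subsection{Control Implementation}

In a digital implementation, \eqref{eq:qp} is solved at the times $jT$ and its solution $(u^*_j,\omega^*_j)$ is held for one period. The controller state is then updated exactly by $z((j+1)T)=z(jT)+T\omega_j^*$.

Suppose $u_{\rm nom}$ is bounded. By Theorem \ref{th:main}(i), the solutions of \eqref{eq:qp} on $\cZ^\delta$ lie in a compact set $\mathcal W$. Let $M>0$ bound $|\dot x|$ for $x\in\cZ^\delta$, $(u,\omega)\in\mathcal W$ and $|d|\le\bar d$. Since the barriers are $C^2$, the maps $\Psi_b(\cdot,u,\omega)$ with $(u,\omega)\in\mathcal W$ have a common Lipschitz constant $L_\Psi>0$ on $\cZ^\delta$. The quantities $\delta$, $M$ and $L_\Psi$ depend on the design parameters, including $\eps$.

\begin{theorem}\label{th:sampled}
Under the conditions of Theorem \ref{th:main}, let $u_{\rm nom}$ be bounded and
\[
0<T\le\min\{\delta/M,\ \bar\eta/(L_\Psi M)\}.
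\]
Then, for every $x(0)\in\cZ$ and every disturbance with $|d|\le\bar d$, the sampled-data controller is defined at all samples and $x(t)\in\cZ$ for all $t\ge0$. In particular, the solution is safe.
\end{theorem}

\begin{proof}
Suppose $x(jT)\in\cZ$, so that \eqref{eq:qp} has a solution. The speed in $\cZ^\delta$ is at most $M$ and $MT\le\delta$. Hence, during the next period, the solution exists and stays within $MT$ of $x(jT)$. Therefore
\[
\Psi_b(x(t),u_j^*,\omega_j^*)\ge\bar\eta-L_\Psi MT\ge0\qquad\text{for all }b\in\cB.
\]
The comparison argument gives $x(t)\in\cZ$ on $[jT,(j+1)T]$, and induction completes the proof.
\end{proof}

The continuous-time version needs no Lipschitz hypothesis on the optimizer, in contrast with \cite[Corollary 2]{SCD}.

\begin{corollary}[Continuous time]\label{cor:ct}
Under the conditions of Theorem \ref{th:main}, let $u_{\rm nom}(x,t)$ be bounded, continuous in $x$ and measurable in $t$. For $x(0)\in\cZ$ and $|d|\le\bar d$, the closed loop under \eqref{eq:qp} has a solution, and every maximal solution stays in $\cZ$ and is safe.
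\end{corollary}

\begin{proof}
By Theorem \ref{th:main}(i), the closed loop satisfies the Carath\'eodory conditions on $\cZ^\delta$. Solutions therefore exist. They stay in $\cZ$ by the comparison argument, and they extend to all $t\ge0$ because $\cZ$ is compact.
\end{proof}

The disturbance margin also lets us return to the regularity assumed in \cite{SCD}.

\begin{corollary}[Lipschitz dynamics]\label{cor:lip}
Suppose Property \ref{pr:rank} and Assumptions \ref{as:cq}, \ref{as:auth} hold, with $G$ and $f$ only locally Lipschitz. There are $\gamma,c^*>0$ such that, for every sufficiently small $\eps$, the construction applied to a suitable smooth model, with $N=O(1/\eps^2)$, $\bar d=c^*\eps$ and $\nu,\bar\eta$ as in \eqref{eq:param}, satisfies conclusions (i)--(iii) of Theorem \ref{th:main}. Here $\cK$ is the kernel of the true system and $L$ is independent of $\eps$. Theorem \ref{th:sampled} and Corollary \ref{cor:ct} hold for the true system with $|d|\le c^*\eps/2$.
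\end{corollary}

\begin{proof}
Only the data on a fixed ball around the constraint sets are used. Mollify $G$ and $f$ at scale $s$ to obtain $\hat G,\hat f,\hat F$. For small $s$, the matrix $\hat G$ has full rank on that ball, uniformly in $s$. To obtain $\hat E$, fix a smooth matrix uniformly close to a continuous orthonormal frame of $\ker G$, project it onto $\ker\hat G$, and orthonormalize. Then one $L$ serves for all small $s$ and bounds the Lipschitz constants of the true data. We may take $\Lambda=C/s$, and $|\hat F-F|\le Cs$. Let $s=c'\eps$ with a small constant $c'>0$.

Lemma \ref{lem:brake} uses only Lipschitz bounds on $G$ and $f$, so it holds for the true system. In Lemma \ref{lem:size}, replacing $F$ by $\hat F$ adds $O(s)$ to \eqref{eq:mean}. For small $c'$ this is absorbed by the spare margin $3\gamma\theta_k/8-\kappa_k\ge\gamma\eps/8$. Lemmas \ref{lem:input}--\ref{lem:conflict} use Assumption \ref{as:auth} only through \eqref{eq:terminal}, which holds for $\hat f$ when $s$ is small. They therefore apply to the smooth model.

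Take $\delta\le1$, and decrease $c'$ so that $|\hat F-F|\le c^*\eps/2$. In $\cZ^\delta$, every solution of the true system with input in $\cU$ and $|d|\le c^*\eps/2$ is a solution of the smooth model with a disturbance bounded by $\bar d$. The proofs of Theorems \ref{th:main}, \ref{th:sampled} and Corollary \ref{cor:ct} now apply, with $N=\lceil C^*\Lambda/\eps\rceil=O(1/\eps^2)$.
\end{proof}

\section{Examples}

We compare Theorem \ref{th:main} with static designs on two planar systems. Both have $f=0$ and satisfy its hypotheses. The comparisons are analytical, so they hold for every tuning of the static designs.

\subsection{Scenario 1: Coupled Inertia}

Let $\cQ=\cU=[-1,1]^2$ and $\cV=[-2,2]^2$. For $s\in(0,1/4)$, take the positive definite inverse inertia matrix
\[
G=\frac12\begin{bmatrix}1+s&1-s\\1-s&1+s\end{bmatrix}.
\]
Applied to the four faces of $\cQ$, the designs of \cite{SCD,AAC} bound each velocity component separately. The velocities that they admit at $q=0$ thus form a rectangle with sides parallel to the axes.

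\begin{proposition}
If $P$ is such a rectangle and $\{0\}\times P\subseteq\cK$, then some $v$ with $(0,v)\in\cK$ is at distance at least $2-4\sqrt s$ from $P$.
\end{proposition}

\begin{proof}
Braking with $u=\mp(1,1)$ shows that the velocities $\pm(\sqrt2,\sqrt2)$ are viable at $q=0$. They are at distance $4$ from each other. The difference $e=q_1-q_2$ satisfies $|e|\le2$ and $|\ddot e|\le2s$ along safe solutions. Its stopping distance gives $|v_1-v_2|\le\sqrt{8s}$ for every viable velocity at $q=0$. Each side of $P$ therefore has length at most $2\sqrt{8s}$, and $P$ has diameter at most $8\sqrt s$. The triangle inequality gives the claim for one of the two velocities.
\end{proof}

As $s\to0$, the rectangle shrinks to a point although speed $2$ remains viable. For each fixed $s$, Theorem \ref{th:main} makes the corresponding gap $O(1/N)$.

\subsection{Scenario 2: Obstacle Avoidance}\label{sec:obst}

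Let $G=I$, $\cU=[-1,1]^2$, $\cV=[-11,11]^2$ and $\cQ=\{q\in[-40,40]^2:|q|^2\ge1\}$. Let $\Sigma$ be the segment of states $q=(-32,s)$, $v=(10,0)$ with $|s|\le9$. From these states the system cannot stop before reaching the line $q_1=0$, so it must choose a side of the obstacle. The resulting topological obstruction is of a well-known kind \cite{Sanfelice}.

\begin{proposition}
Under the conditions of Theorem \ref{th:main}, $\Sigma\subseteq\cH$ when $6L\eps\le1/2$. No locally Lipschitz static feedback with values in $\cU$ makes all undisturbed solutions from $\Sigma$ safe.
\end{proposition}

\begin{proof}
Perturb the velocity of a state in $\Sigma$ by at most $1/2$, and assume $s\ge0$ by symmetry. Apply $u_1=-1$ until $v_1=0$. Apply $u_2=1$ on $[0,3]$, and then $u_2=-1$ until $v_2=0$. Afterwards each input is zero. We have $q_1\le-5$ on $[0,3]$ and $q_2\ge3$ for $t\ge3$. At all times $q\in[-32,24]\times[-1,22]$ and $v\in\cV$. The perturbed state is thus viable, and Theorem \ref{th:main}(iii) gives $\Sigma\subseteq\cH$.

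Suppose a locally Lipschitz feedback made all solutions from $\Sigma$ safe. They would depend continuously on $s$. Along each, $v_1\ge5$ on $[0,5]$ and $q_1(4)\ge0$. So $q_1$ first vanishes at a time $t(s)\le4$ that is continuous in $s$, and $|q_2(t(s))-s|\le8$. Hence $q_2(t(s))$ changes sign between $s=-9$ and $s=9$. Some solution then passes through the centre of the obstacle, a contradiction.
\end{proof}

Now consider finitely many barrier inequalities that are affine in $u$, continuous in $(q,v)$, and solvable in $\cU$ with a positive margin near a safe set. A partition of unity gives a smooth static feedback that satisfies them. By the proposition, a safe set certified by such inequalities cannot contain $\Sigma$. Thus no static family of this kind, of any size, has property (iii) of Theorem \ref{th:main} for small $\eps$ in this example.

\section{Conclusion}

Under a constraint qualification and a control authority condition, we constructed non-conflicting ZCBFs for fully actuated Euler--Lagrange systems whose safe set covers the viability kernel up to a velocity error $O(\eps)$. The construction uses a controller state and $O(1/\eps)$ closed-form barriers for $C^2$ dynamics, or $O(1/\eps^2)$ for Lipschitz dynamics. It tolerates disturbances of order $\eps$ and admits a sampled-data implementation. Efficient initialization from arbitrary viable states, the least possible number of barriers, and underactuated systems remain open.

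\end{document}
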